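\documentclass[draftcls,12pt,onecolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\CP}{C_{\mathrm{PIR}}}
\newcommand{\CS}{C_{\mathrm{SPIR}}}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{A Rigidity Theorem for Symmetric Private Information Retrieval from Nonlinear and Array MDS Codes with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
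A database of $K$ files is stored on $N$ servers with an $(N,M)$-MDS code, and a user wants one file without revealing its index to any $T$ colluding servers. With generalized Reed--Solomon storage, the rate $R^*=1-\frac{M+T-1}{N}$ is achievable for private information retrieval (PIR) and for symmetric PIR (SPIR). We ask which other storage codes permit this rate as $K\to\infty$. The code may be an array code or a nonlinear code over any finite alphabet, and the scheme may be nonlinear and have vanishing error. For $M\ge3$ and $N\ge M+T$, we show that the asymptotic capacity is at most $R^*$, and that equality forces the code to be additive, up to relabeling of symbols. If $T=1$ or $N=M+T$, additivity is also sufficient. If $T\ge2$ and $N>M+T$, equality holds exactly for Reed--Solomon codes over commutative rings, again up to relabeling, under any one of three conditions: $M\ge4$ and $T\ge3$; the alphabet size is odd; or the code is linear over a commutative ring. The classification is the same for PIR and SPIR.
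\end{abstract}

\section{Introduction}
In private information retrieval (PIR)~\cite{chor}, a user downloads one of $K$ files from $N$ servers and conceals which one. Symmetric PIR (SPIR)~\cite{gertner} also requires that the user learn nothing about the remaining files. For large files, a scheme is measured by its rate, the number of desired bits obtained per downloaded bit. Sun and Jafar found the best rate, or capacity, for replicated storage, including the cases of collusion and of SPIR~\cite{sj1,sj2,sj3}.

A series of works replaces replication by an $(N,M)$-MDS code. Without collusion, the capacity for linear codes tends to $1-\frac MN$ as $K$ grows~\cite{bu}, and every linear MDS code achieves this rate~\cite{tge}. So do some linear codes that are not MDS~\cite{kumar}. When $T$ servers may collude, Freij-Hollanti {\it et al.}~\cite{fghk} achieve
\[
R^*=1-\frac{M+T-1}{N}
\]
with generalized Reed--Solomon (GRS) storage. Their conjectured capacity for finite $K$ is disproved in~\cite{sj4}, and further counterexamples appear in~\cite{stxz}. Wang and Skoglund~\cite{ws} make the scheme of~\cite{fghk} symmetric. They prove that $R^*$ is optimal among linear SPIR schemes with additive randomness, and conjecture that it is optimal in general. Converses for other classes of linear schemes are given in~\cite{hflh}. For fixed $K$, general SPIR schemes can exceed $R^*$ even when $T=1$~\cite{wss}, so we consider the limit of many files.

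The formula for $R^*$ involves only $N$, $M$ and $T$, but the scheme that attains it needs a very special code. In~\cite{ws} this choice is explained by a theorem of Mirandola and Z\'emor~\cite[Theorem 4.2]{mz}: if two linear MDS codes of length $N$ and dimensions $M,T\ge2$ have a Schur product of dimension $M+T-1\le N-2$, then both are GRS codes. A related uniqueness theorem for linear secret sharing is in~\cite{abspoel}. These are the closest earlier results known to us. They concern products of linear codes over a field. They do not apply to array codes, to nonlinear codes, or to schemes that are not built from a Schur product.

In this work, we start from an arbitrary MDS code, which is only a set of words, and from an arbitrary scheme. For $M\ge3$ we show that rates approaching $R^*$ force an abelian group structure on the alphabet, in which the code is a subgroup. If moreover $T\ge2$ and $N>M+T$, then under the conditions of Theorem~\ref{thm:main} they also force a commutative ring acting on this group, and the code is a polynomial evaluation code over that ring. Conversely, these structures suffice. The algebra used by the known schemes is thus a consequence of privacy at the optimal rate.

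The proof evaluates the answer functions of one scheme on many correlated databases. The use of copies is in the spirit of~\cite{zy}. The step that produces the group is an entropic form of the term condition of commutator theory~\cite{fm}, and the linearization step borrows the idea of Cauchy--Schwarz complexity~\cite{gt}. The last steps adapt the Cauchy matrix description of GRS codes~\cite{rs} and Steiner's construction of conics to endomorphisms that need not commute.

\section{Model}
\subsection{Notations}
Write $[n]=\{1,\dots,n\}$ and $X_E=(X_n)_{n\in E}$. Logarithms are binary. An \emph{array} has one entry for each of $K\ell$ positions, $\ell$ per file, and $V^k$ denotes the part of the array $V$ that belongs to file $k$. Operations on arrays act position by position.

\subsection{Problem Description}
\noindent{\bf Storage:}
Let $\Sigma$ be an alphabet of size $q\ge2$. A set $\cC\subseteq\Sigma^N$ is an $(N,M)$-MDS code if its projection onto any $M$ coordinates is a bijection onto $\Sigma^M$.

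\noindent{\bf Database:}
The files $W_1,\dots,W_K$ are independent. Each consists of $\ell$ independent uniform codewords, so it has $L=\ell M\log q$ bits. The database is the array $D$ with $D^k=W_k$. Node $n$ stores the \emph{share} $D_n\in\Sigma^{K\ell}$ formed by the $n$th coordinates.

\noindent{\bf User queries:}
To retrieve $W_k$, the user computes queries $Q^{[k]}_1,\dots,Q^{[k]}_N$ from private randomness $\mathcal U$, which is independent of $D$.

\noindent{\bf Node common randomness:}
All nodes know a random variable $S$ that is independent of $(D,\mathcal U)$.

\noindent{\bf Node answers:}
Node $n$ returns $A_n^{[k]}$, an arbitrary function of $(Q_n^{[k]},S,D_n)$.

\noindent{\bf $T$-private PIR and SPIR:}
The user estimates $W_k$ from the answers and $\mathcal U$. There are two privacy constraints.
\begin{itemize}
\item \emph{User-privacy:} for every set $\cT$ of $T$ nodes, the law of $Q^{[k]}_{\cT}$ does not depend on $k$.
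\item \emph{Database-privacy:} $I\big((W_j)_{j\ne k};A^{[k]}_{[N]},\mathcal U\big)=0$.
\end{itemize}
A PIR scheme satisfies the first constraint, and an SPIR scheme satisfies both.

\begin{definition}
The rate of a scheme is $L/\sum_nH(A_n^{[k]})$, and its secrecy rate is $H(S)/L$. For given $\cC$, $T$ and $K$, the capacity is the supremum of the rates achievable with arbitrarily small error probability, where $\ell$ is unrestricted. Its limits as $K\to\infty$ for PIR and SPIR are denoted by $\CP(\cC)$ and $\CS(\cC)$.
\end{definition}

The limits exist because the nodes can simulate an extra file from $S$. They are the same for \emph{equivalent} codes, which differ only by a relabeling of the symbols in each coordinate.

\begin{definition}
A code is \emph{additive} if $\Sigma$ is an abelian group $G$ and $\cC$ is a subgroup of $G^N$. Let $\cR$ be a commutative ring of endomorphisms of $G$. Let $(\alpha_n,\beta_n)\in\cR^2$, $n\in[N]$, be points such that $[n,m]=\alpha_n\beta_m-\alpha_m\beta_n$ is invertible whenever $n\ne m$. The code
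\[
\Big\{\Big(\sum_{i=0}^{M-1}\alpha_n^i\beta_n^{M-1-i}g_i\Big)_{n\in[N]}:\ g_0,\dots,g_{M-1}\in G\Big\}
\]
is a \emph{Reed--Solomon (RS) code over the ring} $\cR$.
\end{definition}

All linear array codes are additive. RS codes are MDS by Lagrange interpolation. For $G=\cR=\mathbb F_q$ they are the GRS codes, with the point at infinity allowed.

\section{Main Result}
\begin{theorem}\label{thm:main}
Let $M\ge3$, $T\ge1$ and $N\ge M+T$. Every $(N,M)$-MDS code $\cC$ satisfies $\CS(\cC)\le\CP(\cC)\le R^*$. Moreover:
\begin{enumerate}
\item[(a)] If $\CP(\cC)=R^*$, then $\cC$ is equivalent to an additive code. The converse holds when $T=1$ or $N=M+T$.
\item[(b)] Let $T\ge2$ and $N>M+T$, and assume one of the following:
\begin{enumerate}
\item[(i)] $M\ge4$ and $T\ge3$;
\item[(ii)] $q$ is odd;
\item[(iii)] $\Sigma$ is a commutative ring and $\cC$ is linear over it.
\end{enumerate}
Then $\CP(\cC)=R^*$ if and only if $\cC$ is equivalent to an RS code over a commutative ring.
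\end{enumerate}
Whenever (a) or (b) gives $\CP(\cC)=R^*$, there is for every $K$ a zero-error SPIR scheme with rate $R^*$ and secrecy rate $\frac{M+T-1}{N-M-T+1}$. In particular $\CS(\cC)=R^*$.
\end{theorem}

\noindent{\it Remark:}
\begin{enumerate}
\item For $M\ge4$ and $T\ne2$, the theorem decides for every MDS code over every alphabet whether $R^*$ is attained. For odd $q$ it does so for all $M\ge3$ and all $T$.

\item We do not settle (b) when $q$ is even, (iii) fails, and $T=2$ or $M=3$. There additivity is necessary and being RS is sufficient. The case $M=2$ is also outside the theorem, and (b) is false for it in characteristic two, as shown at the end of Section~\ref{sec:ach}. We do not compute the capacity of the codes that fall short of $R^*$.

\item Under (i) or (ii) of part (b), some code over an alphabet of size $q$ attains $R^*$ if and only if $N\le p^a+1$ for every prime power $p^a$ that exactly divides $q$. Indeed, the $p$-part of $G$ has a simple quotient $\cR/\mathfrak m$ of size at most $p^a$, and the $N$ points stay distinct on the projective line over this field. Conversely, a product of GRS codes over the fields $\mathbb F_{p^a}$ is an RS code.

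\item Small changes to a GRS code can lose capacity. Store two codewords of a GRS code over $\mathbb F$, and add one information symbol of the first to one parity symbol of the second, as in piggybacking~\cite{rsr}. The resulting MDS code is linear over $\mathbb F[\varepsilon]/(\varepsilon^2)$. In the range of (b) it violates condition (C2) of Lemma~\ref{lem:cauchy}, so its asymptotic capacity is below $R^*$. For $T=1$ it loses nothing.
\end{enumerate}

\section{Converse}
Throughout this section $\cC$ is fixed and $\CP(\cC)\ge R^*$. For each $K$ choose a PIR scheme with error probability at most $1/K$ and rate at least $\CP(\cC)-1/K$. We write $o(L)$ for a quantity whose ratio to $L$ tends to zero as $K\to\infty$, with all auxiliary parameters fixed. The letter $\gamma$ denotes constants that depend only on $N$.

\subsection{The Upper Bound and Its Equality Case}
Let $f_n$ be the map $D_n\mapsto A_n$ determined by the query and $S$, and put $F=(f_1,\dots,f_N)$. Apply a public uniformly random permutation to the files before running the scheme. By user-privacy, for $|\cT|\le T$ the law of $F_{\cT}$ is then independent of the desired index and invariant under all permutations of the files.

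We write $H_k$ and $I_k$ for information measures conditioned on $F$, when $F$ is drawn for the desired index $k$. All arrays below are independent of $F$. An \emph{answer} of node $n$ is a variable $f_n(Y)$, where $Y$ is a uniformly distributed share. For large $K$, every answer has entropy at most $\gamma L$. For a uniformly distributed database $X$, write $f(X)=(f_n(X_n))_{n\in[N]}$. Fano's inequality gives
\begin{equation}\label{eq:fano}
H_k(X^k\mid f(X))=o(L).
\end{equation}
We also use \emph{locality}: an information measure that involves arrays and the answers of at most $T$ nodes has the same value for every desired index.

\begin{lemma}\label{lem:hide}
Let $V,U$ be arrays such that the pairs $(V^j,U^j)$, $j\in[K]$, are independent. Let $\Gamma$ be a list of answers of at most $T$ nodes, on shares computed file by file from $(V,U)$. Suppose that the law of $(V^j,U^j)$ and the rules of computation are the same for all files $j$ in a set $J$. Then for $k\in J$,
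\[
I_k(V^k;\Gamma\mid U)\le H_k(\Gamma)/|J|.
\]
\end{lemma}
\pf By permutation invariance, $I_k(V^j;\Gamma\mid U)$ has the same value for all $j\in J$. The $V^j$ are independent given $U$, so these values sum to at most $H_k(\Gamma)$.
\epf

The next lemma gives the upper bound. What we need later is its equality case.

\begin{lemma}\label{lem:tight}
We have $\CP(\cC)=R^*$. For every set $\cN$ of $M+T-1$ nodes and every uniformly distributed database $X$,
\begin{equation}\label{eq:F}
H_k\big(f(X)\mid (f_n(X_n))_{n\in\cN},\,X^k\big)=o(L).
\end{equation}
\end{lemma}
\pf Write $A=f(D)$ and choose $B\subseteq\cN$ with $|B|=M$. The variables $D_i^k$, $i\in B$, are independent and determine $W_k$. For $i\in B$, put $E_i=B\setminus\{i\}$ and $\cT_i=\cN\setminus E_i$, so that $|\cT_i|=T$. Since $D_i^k$ is independent of $D_{E_i}$, and $D_{E_i}$ determines $A_{E_i}$,
\[
I_k(W_k;A_{\cN})\le\sum_{i\in B}I_k(D_i^k;A_{\cN}\mid D^k_{E_i})\le\sum_{i\in B}I_k(D_i^k;A_{\cT_i}\mid D_{E_i})=o(L),
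\]
where the last step is Lemma~\ref{lem:hide}. Together with~\eqref{eq:fano} this gives
\[
L+H_k(A\mid A_{\cN},W_k)\le H_k(A\mid A_{\cN})+o(L)\le\sum_{n\notin\cN}H_k(A_n)+o(L).
\]
Averaged over $\cN$, the right side is at most $LR^*/\CP(\cC)+o(L)$. Both claims follow.
\epf

\subsection{The Code Is Additive}
Let $B$ be a set of $M+1$ nodes and let $n\in B$. For $m\in B\setminus\{n\}$, put $E=B\setminus\{n,m\}$ and write the $n$th symbol of a codeword $x$ as $g(x_m,x_E)$. For $e,e'\in\Sigma^E$, the permutation $g(u,e)\mapsto g(u,e')$ of $\Sigma$ is called the \emph{translation via $m$ with parameters $(e,e')$}. It is the identity when $e=e'$.

\begin{lemma}\label{lem:commute}
For fixed $B$ and $n$, any two translations commute.
\end{lemma}
\pf Fix $m,m'\in B\setminus\{n\}$, a set $E_0\subset B\setminus\{n\}$ of size $M-1$, and a set $\cT'$ of $T-1$ nodes outside $B$. Let $\omega$ consist of the following independent uniform variables: a symbol $y$, a word $z\in\Sigma^{E_0}$, the parameters of two translations $\tau_1,\tau_3$ via $m$, and those of a translation $\tau_2$ via $m'$. Put $\zeta=(y,z,\tau_3\tau_1y,\tau_2y)$. We shall show that
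\begin{equation}\label{eq:term}
H(\tau_3\tau_2\tau_1y\mid\zeta)=0.
\end{equation}
This suffices. For any translation $\tau$ via $m$, the choices $(\tau_3,\tau_1)=(\tau,\mathrm{id})$ and $(\tau_3,\tau_1)=(\mathrm{id},\tau)$ give the same $\zeta$, so $\tau\tau_2y=\tau_2\tau y$.

Place an independent copy of $\omega$ at every position. Fix $\nu$, and split the files $2,\dots,K$ into a $\nu\times\nu$ grid of blocks $J_{ij}$ of nearly equal size. Define the share $Y_{ij}$ by applying $\tau_1,\tau_2,\tau_3$ in turn to $y$, with $\tau_1,\tau_3$ switched off outside row $i$ of the grid and $\tau_2$ switched off outside column $j$. Switching off means replacing $e'$ by $e$. Let $X_{ij}$ be the database with share $Y_{ij}$ at node $n$ and shares $z$ on $E_0$.

Applying a translation via $m$ to a share passes through two databases. The first is specified by the share and $e$. The second is specified by the $m$th share of the first and $e'$. Hence $X_{ij}$ is the last in a chain of seven databases. Each of them is uniform, because the current share is always uniform and independent of $z$ and of all parameters.

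Let $\Gamma$ list the answers of $\cT'$ on all these $7\nu^2$ databases. Let $\Lambda$ list the answers on $y$, on $z$ and on the parameter shares. A parameter share depends on at most one of $i,j$, so $\Lambda$ has at most $\gamma\nu$ entries. Apply~\eqref{eq:F} with $k=1$ along each chain, taking for $\cN$ the union of $\cT'$ and the $M$ nodes that specify the current database. This gives
\[
H_1\big((f(X_{ij}))_{i,j}\mid\Gamma,\omega^1\big)\le H_1(\Lambda)+o(L)\le\gamma\nu L+o(L).
\]
By the chain rule there is a pair $(i,j)$ for which $f(X_{ij})$ has entropy at most $\gamma L/\nu+o(L)$, given $\Gamma$, $\omega^1$ and all other $f(X_{i'j'})$.

Let $U$ be the array that equals $\zeta$ on the block $J_{ij}$ and $\omega$ elsewhere. On that block, every other $Y_{i'j'}$ equals $y$, $\tau_3\tau_1y$ or $\tau_2y$. So $U$ determines $\omega^1$ and all other $X_{i'j'}$. Writing $X=X_{ij}$, we obtain for every node $p$
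\[
H_1(f_p(X_p)\mid\Gamma,U)\le\gamma L/\nu+o(L).
\]
This involves only the nodes $\cT'\cup\{p\}$. By locality it also holds for a desired index $k\in J_{ij}$. For such $k$,
\begin{align*}
\ell\,H(\tau_3\tau_2\tau_1y\mid\zeta)=H(X^k\mid U)
&\le I_k(\omega^k;\Gamma\mid U)+H_k(f(X)\mid\Gamma,U)+H_k(X^k\mid f(X))\\
&\le\gamma L/\nu+o(L),
\end{align*}
by Lemma~\ref{lem:hide} with $J=J_{ij}$ and by~\eqref{eq:fano}. The ratio $L/\ell$ is constant and $\nu$ is arbitrary, so~\eqref{eq:term} holds.
\epf

\begin{lemma}\label{lem:add}
The code $\cC$ is equivalent to an additive code.
\end{lemma}
\pf For fixed $B$ and $n$, the translations generate a transitive abelian group, which therefore acts regularly. Identify $\Sigma$ with this group. Then $g(u,e')-g(u,e)$ does not depend on $u$, for every choice of $m$. Hence $x_n$ is a sum of bijective functions of the single symbols $x_m$, $m\in B\setminus\{n\}$.

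It remains to match the groups obtained from different sets $B$. Relabel so that $x_{M+1}=x_1+\dots+x_M$ in a group $G$. For $j>M+1$ we have
\[
x_j=\sum_{i=1}^Mg_i(x_i)\ \text{ in a group }G',\qquad x_j=\sum_{i=2}^{M+1}h_i(x_i)\ \text{ in a group }G''.
\]
There are $q$ pairs $(x_2,x_3)$ with $h_2(x_2)+h_3(x_3)=h_2(0)+h_3(0)$ in $G''$. For such a pair and any $u\in G$, the codewords with information symbols
\[
(u-x_2-x_3,\,x_2,\,x_3,\,0,\dots,0)\quad\text{and}\quad(u,0,\dots,0)
\]
agree at coordinates $M+1$ and $j$. Different pairs have different sums $x_2+x_3$. Otherwise two distinct codewords would agree at the $M$ coordinates $1,4,\dots,M,M+1,j$.

So every $d\in G$ is such a sum, and $g_1(u)-g_1(u-d)$ does not depend on $u$. Thus $g_1:G\to G'$ is affine, and by symmetry so is every $g_i$. Identify $G'$ with $G$ through $g_1$ and subtract a constant from $x_j$. Then $x_j$ is an additive function of $(x_1,\dots,x_M)$.
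\epf

\subsection{From the Scheme to Exact Linear Relations}
From now on $\cC\le G^N$ is additive and the assumptions of Theorem~\ref{thm:main}(b) hold. In case (iii) we keep the given additive structure. Put $t=3$ in case (i) and $t=2$ in the other cases, so that $t\le T$ and $t+1\le M$. Fix a set $\cT_0$ of $T-t$ nodes and let $\cI=[N]\setminus\cT_0$. Then $|\cI|\ge M+t+1$.

The next lemma says that $f_n$ is nearly additive once the answers of $\cT_0$ are given.

\begin{lemma}\label{lem:lin}
Let $n\in\cI$. There are homomorphisms $c,c':G\to\cC$, with $c(g)_n=c'(g)_n=g$, that have the following property. Let $Z$ be a uniform database and let $u_1,\dots,u_\nu,u'_1,\dots,u'_\nu$ be uniform shares, all independent. Put $X_{ij}=Z+c(u_i)+c'(u'_j)$. Let $A_{ij}$ be the answer of node $n$ on $X_{ij}$, and let $\Gamma$ list the answers of $\cT_0$ on all $X_{ij}$. Then
\[
H_k\big(A_{11}\mid(A_{ij})_{(i,j)\ne(1,1)},\Gamma\big)\le\gamma L/\nu+o(L).
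\]
\end{lemma}
\pf Since $M+t-1\le2(M-1)$, there are sets $E,E'\subset\cI\setminus\{n\}$ of size $M-1$ with $|E\cup E'|=M+t-1$. Let $c$ vanish on $E$ and $c'$ on $E'$. The shares of $X_{ij}$ on $E$ do not depend on $i$, and those on $E'$ do not depend on $j$. So the nodes in $E\cup E'$ give at most $\gamma\nu$ different answers.

Let $V$ be the array formed by $Z$ and all $u_i,u_j'$. By~\eqref{eq:F} with $\cN=E\cup E'\cup\cT_0$,
\[
H_k\big((A_{ij})_{i,j}\mid\Gamma,V^k\big)\le\gamma\nu L+o(L).
\]
By Lemma~\ref{lem:hide} for the nodes $\cT_0\cup\{n\}$, removing the conditioning on $V^k$ costs $o(L)$. The $\nu^2$ entropies of one $A_{ij}$ given $\Gamma$ and all the others are equal by symmetry, and their sum is at most the joint entropy given $\Gamma$.
\epf

\begin{lemma}\label{lem:theta}
There are finite abelian groups $\mathcal A_n$, $n\in\cI$, a subgroup $\cE\le\prod_{n\in\cI}\mathcal A_n$, and homomorphisms $\theta_n^P:G\to\mathcal A_n$ indexed by the $t$-subsets $P$ of $\cI$, with the following properties. Here $\theta^P(c)=(\theta_n^P(c_n))_{n\in\cI}$ for $c\in\cC$.
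\begin{enumerate}
\item[(P1)] $\theta_n^P=0$ if $n\in P$.
\item[(P2)] $\theta^P(c)-\theta^{P'}(c)\in\cE$ for all $P,P'$ and $c$.
\item[(P3)] A word of $\cE$ with $M+t-1$ zero coordinates is zero.
\item[(P4)] If $\theta^P(c)=0$, then $c=0$.
\end{enumerate}
Each $\mathcal A_n$ is a quotient of a power of $G$.
\end{lemma}
\pf Fix the desired index $k$, and let $\mu$ be the exponent of $G$. For each $P$, let $v_P$ be an independent uniform array over $\mathbb Z_\mu$. Let $\Delta$ consist of all differences $v_P^k-v_{P'}^k$. A \emph{pattern} is a family $a=(a^P)_P$ of elements of $G$. It defines the array $a\cdot v=\sum_Pv_Pa^P$. The pattern is \emph{allowed} at node $n$ if $a^P=0$ whenever $n\notin P\cup\cT_0$.

An \emph{observation} $\Omega$ consists of an array $\Xi$ and finitely many answers $f_n(Z+a\cdot v)$, subject to the following rules.
\begin{itemize}
\item $\Xi$ is independent of $v$ and has i.i.d.\ entries with a fixed law on a finite set.
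\item Each $Z$ is a \emph{mask}, that is, a uniform share computed position by position from $\Xi$ by a fixed rule.
\item Each $a$ is allowed at the node that answers.
\end{itemize}
Given $\Xi$ and all $v_{P'}$ with $P'\ne P$, only answers of the $T$ nodes in $P\cup\cT_0$ depend on $v_P$. By independence and Lemma~\ref{lem:hide},
\begin{equation}\label{eq:harmless}
I_k(v^k;\Omega\mid\Xi)\le\sum_PI_k\big(v_P^k;\Omega\mid\Xi,(v_{P'})_{P'\ne P}\big)=o(L).
\end{equation}

Call $a$ \emph{known} at $n$ if for every $\epsilon>0$ there are an observation $\Omega$ and a mask $Z$ of $\Omega$ with
\[
H_k\big(f_n(Z+a\cdot v)\mid\Omega,\Delta\big)\le\epsilon L+o(L).
\]
Allowed patterns are known. Finitely many known patterns can be served by a single observation, with masks of any prescribed joint law per position. To see this, generate the masks first, and then generate each required array $\Xi$ conditionally on its mask.

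\emph{The known patterns at $n\in\cI$ form a subgroup $\mathcal K_n$.} Let $a,a'$ be known at $n$. In Lemma~\ref{lem:lin}, take $u_1$, the $u_i$ with $i>1$, $u_1'$, and the $u'_j$ with $j>1$ to be independent masks plus $a\cdot v$, $a'\cdot v$, $-a'\cdot v$, and $0$, respectively. Include $Z$ in $\Xi$. Then $A_{11}$ has pattern $a-a'$, and every other $A_{ij}$ has pattern $a$, $a'$ or $0$. The answers in $\Gamma$ are allowed. Choose $\nu$ large, and then serve each other $A_{ij}$ with accuracy $\epsilon/\nu^2$. This shows that $a-a'$ is known.

Now let $(c^P)_P$ be a family of codewords, and let $X=Z+\sum_Pv_Pc^P$, where $Z$ is a uniform database included in $\Xi$. The share $X_n$ has pattern $(c_n^P)_P$.

\emph{If $\sum_Pc^P=0$ and the patterns are known at $M+t-1$ nodes of $\cI$, then they are known at all nodes.} Indeed, $X^k$ is a function of $(Z,\Delta)$ and the answers of $\cT_0$ are allowed, so~\eqref{eq:F} applies.

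\emph{If the patterns are known at all nodes of $\cI$, then $\sum_Pc^P=0$.} By~\eqref{eq:fano}, for each $\epsilon>0$ some observation gives $H_k(X^k\mid\Omega,\Delta)\le\epsilon L+o(L)$. By~\eqref{eq:harmless}, this entropy is at least $H(X^k\mid\Xi,\Delta)-o(L)$. Any one $v_P^k$ is uniform given $\Delta$, so $H(X^k\mid\Xi,\Delta)$ equals $\ell$ times the logarithm of the order of $\sum_Pc^P$. This order must therefore be one.

Finally, let $\mathcal A_n$ be the group of patterns modulo $\mathcal K_n$. Let $\theta_n^P(g)$ be the class of the pattern with $g$ at $P$ and zero elsewhere, and put
\[
\cE=\Big\{\sum_P\theta^P(c^P):\ c^P\in\cC,\ \sum_Pc^P=0\Big\}.
\]
Then (P1) and (P2) are immediate, and (P3) and (P4) are the last two statements in italics.
\epf

\subsection{Recognizing Reed--Solomon Codes}
This subsection concerns arbitrary additive MDS codes, with length $N$ and dimension $M$ satisfying $2\le M\le N-3$. We say that such a code \emph{is RS} if it is equivalent to an RS code. The translations of an additive code are the maps $x\mapsto x+g$, and equivalences preserve them. So an equivalence between additive codes can be taken to be a group isomorphism in each coordinate.

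In systematic form, $c_j=\sum_{i\le M}a_{ji}c_i$ for $j>M$, where the $a_{ji}$ are automorphisms of $G$. After applying automorphisms to the coordinates, we may assume that $a_{M+1,i}=a_{j1}=1$. This \emph{normalized} matrix is unique up to simultaneous conjugation. Put $b_{ji}=a_{ji}^{-1}-1$. By the MDS property, any two entries of $(a_{ji})$ in the same row other than row $M+1$, or in the same column other than column $1$, have an invertible difference. The same then holds for $(b_{ji})$. Over fields, the following criterion is due to Roth and Seroussi~\cite{rs}.

\begin{lemma}\label{lem:cauchy}
For any ordering of the coordinates, the code is RS if and only if
\begin{enumerate}
\item[(C1)] all $a_{ji}$ commute, and
\item[(C2)] $b_{ji}b_{j'i'}=b_{ji'}b_{j'i}$ for all $i,i',j,j'$.
\end{enumerate}
\end{lemma}
\pf For an RS code, Lagrange interpolation gives
\[
a_{ji}=\frac{[j,1]\,[M+1,i]}{[j,i]\,[M+1,1]},\qquad b_{ji}=\pm\frac{[j,M+1]\,[i,1]}{[j,1]\,[M+1,i]},
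\]
with a sign that does not depend on $i,j$. So (C1) and (C2) hold.

Conversely, give coordinate $1$ the point $(1,0)$ and every other coordinate $n$ the point $(x_n,1)$, where
\[
x_j=-b_{j2}\quad(j>M),\qquad x_i=b_{M+2,2}\,b_{M+2,i}^{-1}\quad(2\le i\le M).
\]
Then $b_{ji}=-x_j/x_i$ by (C2), and $x_i-x_j=x_ia_{ji}^{-1}$. All differences of the $x_n$ are therefore invertible. By the formula above, the RS code with these points has normalized matrix $(a_{ji})$.
\epf

A family of subgroups $\fh=(\fh_n)$ is an \emph{ideal} if every codeword with $M$ coordinates in $\fh$ has all its coordinates in $\fh$. The subcode with coordinates in $\fh$ and the quotient $\cC/\fh$ are then additive MDS codes of dimension $M$. By counting, it is enough that the $\fh_n$ have equal orders and that the condition holds for one set of $M$ coordinates. In normalized form, an ideal is a single subgroup of $G$ that is invariant under all $a_{ji}$. Lemma~\ref{lem:cauchy} has three immediate consequences, in which the trivial code counts as RS.
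\begin{enumerate}
\item[(R1)] Fix $M+1$ coordinates. A code is RS if and only if all its restrictions to $M+3$ coordinates that contain them are RS.
\item[(R2)] The ideals with RS quotient are closed under enlargement and under intersection.
\item[(R3)] There is a largest ideal whose subcode is RS.
\end{enumerate}

For disjoint sets $E,\Phi$ with $|E|=M-2$ and $|\Phi|=5$, the \emph{minor} $\cC[E,\Phi]$ is the restriction to $\Phi$ of the codewords that vanish on $E$. It is a $(5,2)$-MDS code. It is RS if and only if the two nontrivial entries of its normalized matrix commute.

Fix three coordinates, called $1,2,3$. Let $n$ be another coordinate, and let $E$ be a set of $M-2$ further ones. Define an automorphism $x_n^E$ of $G$ by $c_n\mapsto c'_n$, where
\begin{equation}\label{eq:cross}
c\text{ vanishes on }E\cup\{2\},\qquad c'\text{ vanishes on }E\cup\{1\},\qquad c_3=c'_3.
\end{equation}
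Over a field, $x_n^E$ is the cross ratio of four columns of the generator matrix after projection from the columns in $E$.

\begin{lemma}\label{lem:steiner}
Suppose that $x_n^E$ does not depend on $E$ for each $n$, and that every minor with $\{1,2,3\}\subset\Phi$ is RS. Then the code is RS.
\end{lemma}
\pf By (R1) we may assume that the length is $M+3$. Take $1,2,3$ as parity coordinates, and normalize with respect to an information coordinate $o$:
\[
c_3=\sum_nc_n,\qquad c_1=\sum_na_nc_n,\qquad c_2=\sum_na'_nc_n,\qquad a_o=a'_o=1.
\]
Put $b_n=a_n^{-1}-1$ and $b'_n=(a'_n)^{-1}-1$. Let $E$ consist of the information coordinates other than $o$ and $n$. Then~\eqref{eq:cross} gives $c_3=-b'_nc_o$ and $c'_3=-b_nc'_o$. Hence
\begin{equation}\label{eq:rankone}
b'_n=b_nx,
\end{equation}
where $x=x_o^E$ is the same for all $n$. Both $x$ and $1-x$ are invertible, the latter because $b_n-b'_n$ is invertible for $n\ne o$.

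For information coordinates $n\ne m$, the minor on $\{1,2,3,n,m\}$ shows that $\lambda=a_m^{-1}a_n$ commutes with $\lambda'=(a'_m)^{-1}a'_n$. Taking $m=o$, we see that $a_n$ commutes with $a'_n$, and hence with $x$. For general $m$,
\[
1-\lambda=(b_n-b_m)a_n,\qquad 1-\lambda'=(b_n-b_m)xa'_n,
\]
so that
\[
(1-\lambda')^{-1}(1-\lambda)=1+x^{-1}(1-x)a_n.
\]
The left side commutes with $\lambda$, and so does $x$. Therefore $a_n$ commutes with $\lambda$, and hence with $a_m$. Now~\eqref{eq:rankone} gives (C1) and (C2).
\epf

\subsection{The Code Is Reed--Solomon}
We return to the maps of Lemma~\ref{lem:theta}. Fix $O\subset\cI$ with $|O|=t-2$, and put $\cI'=\cI\setminus O$. Then $|\cI'|=N-T+2\ge M+3$. The next lemma produces commutativity.

\begin{lemma}\label{lem:five}
Every minor $\cC[E,\Phi]$ with $E,\Phi\subset\cI'$ has an ideal $\fh'$ with RS quotient such that $\theta_n^{O\cup P}(\fh'_n)=0$ for all $n\in\Phi$ and all pairs $P\subset\Phi$.
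\end{lemma}
\pf In case (iii) the minor is itself RS, and we take $\fh'=0$. In the other cases put $\cV=E\cup\Phi\cup O$, a set of size $M+t+1$. In Steps 1--3, $P$ ranges over the $t$-subsets of $\cV$.

\emph{Step 1: the syndromes form a code of dimension two.}
Work in the quotient of $\prod_{n\in\cV}\mathcal A_n$ by the restriction of $\cE$ to $\cV$. By (P3), any two of the $\mathcal A_n$ embed in it as a direct sum. Let $\cB_n$ be the subgroup generated by the images of the $\theta_n^P$, and let $\cY=\sum_n\cB_n$. By (P2), the class $\sigma(c)\in\cY$ of $\theta^P(c)$ does not depend on $P$. Suppose that $c$ vanishes on a set of $M-1$ coordinates of $\cV$, that $n,m$ are two further coordinates, and that $P$ consists of the rest. Then (P1) gives
\begin{equation}\label{eq:two}
\sigma(c)=\theta_n^P(c_n)+\theta_m^P(c_m).
\end{equation}

We claim that $\cY=\cB_a\oplus\cB_b$ for all $a\ne b$. Given a set of $M$ coordinates, every codeword is a sum of codewords that each vanish on $M-1$ of them. Choosing this set to avoid $a$ and $b$, we get $\sigma(\cC)\subseteq\cB_a+\cB_b$ from~\eqref{eq:two}. If $P$ misses $a$ or $b$, then~\eqref{eq:two} with $m$ equal to that coordinate shows that $\theta_n^P(G)\subseteq\cB_a+\cB_b$. If $P$ contains both, take $c$ as in~\eqref{eq:two} and decompose it along a set of $M$ coordinates that contains $a,b$ and avoids $n,m$. Comparing components in $\cB_n\oplus\cB_m$ expresses $\theta_n^P(c_n)$ through maps $\theta_n^{P'}$ for which $P'$ misses $a$ or $b$. This proves the claim.

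So $\cY$, with the coordinates $\cY\to\cY/\cB_a$, is an additive MDS code of dimension two.

\emph{Step 2: matrix identities.}
Let $E'\subset\cV$ be any set of size $M-2$, and call any three of the remaining coordinates $0,1,2$. We can write $\cY=G'\oplus G'$ with
\[
\cB_0=0\oplus G',\qquad\cB_a=\{(u,y_au):u\in G'\}\ \ (a\ne0),\qquad y_1=0,\quad y_2=1.
\]
In the same way, write the codewords that vanish on $E'$ as pairs $(g,h)\in G\oplus G$ with $c_0=g$. For $a\notin E'\cup\{0\}$, coordinate $a$ vanishes exactly when $h=\lambda_ag$, where $\lambda_1=0$ and $\lambda_2=1$. On these codewords,
\[
\sigma(g,h)=(\sigma_{11}g+\sigma_{12}h,\ \sigma_{21}g+\sigma_{22}h).
\]
Let $a,b\notin E'\cup\{0\}$ be distinct, and let $P=\cV\setminus(E'\cup\{0,a,b\})$. Apply~\eqref{eq:two} to $(g,\lambda_ag)$ with $(n,m)=(0,b)$. Taking the component in $\cB_0$ gives
\[
\theta_0^P=\sigma_{21}+\sigma_{22}\lambda_a-y_b\sigma_{11}-y_b\sigma_{12}\lambda_a .
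\]
The left side is symmetric in $a$ and $b$. For $b=1$ this says $\sigma_{22}\lambda_a=-y_a\sigma_{11}$, and in particular $\sigma_{22}=-\sigma_{11}$. For general $a,b$ it then says $y_b\sigma_{12}\lambda_a=y_a\sigma_{12}\lambda_b$. Taking $b=2$ gives $\sigma_{12}\lambda_a=y_a\sigma_{12}$.

Exchanging the coordinates $0$ and $1$ inverts $\lambda_a$ and $y_a$ for $a\ne1$, and turns $\sigma_{12}$ into $\sigma_{21}$. Altogether, for $a,b\notin E'\cup\{0\}$,
\begin{equation}\label{eq:inter}
\sigma_{ij}\lambda_a=y_a\sigma_{ij}\ \text{ for all }i,j,\qquad\sigma_{22}=-\sigma_{11},\qquad y_ay_b\sigma_{12}=y_by_a\sigma_{12}.
\end{equation}
In particular, the image of $\sigma_{12}$ is invariant under these $y_a$, and they commute on it.

\emph{Step 3: the syndromes of the minor lie in an RS subcode.}
Suppose first that $q$ is odd and $t=2$. Take $E'=E$. By (R3), the code $\cY$ with only the coordinates in $\Phi$ has a largest RS subcode $\fz=G_0\oplus G_0$. Any $n\in\Phi$ can play the role of $0$ in Step 2. Therefore $\sigma(c)\in\cB_n+\fz$ whenever $c$ vanishes on $E\cup\{n\}$. For $n=0$ and $n=1$ this says that $\sigma_{12}$ and $\sigma_{21}$ map into $G_0$. For $n=2$ it then says that $\sigma_{11}-\sigma_{22}=2\sigma_{11}$ maps into $G_0$. Since $G'$ has odd order, all four $\sigma_{ij}$ map into $G_0$.

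Now suppose that $t=3$. Let $\fz$ be the largest RS subcode of $\cY$, with all coordinates in $\cV$. Choose any three coordinates $0,1,2$, and let $G_1\le G'$ be the group of first components of $\sigma(c)$ over all $c$ with $c_0=0$. Let $a,b$ be two further coordinates. Exactly $M-1$ coordinates remain. Every $c$ with $c_0=0$ is a sum of codewords that vanish on $E'\cup\{0\}$, where $E'$ ranges over the $(M-2)$-subsets of those remaining coordinates. By Step 2, $G_1$ is invariant under $y_a$ and $y_b$, and they commute on it.

As $a,b$ were arbitrary, $G_1\oplus G_1\subseteq\fz$. So $c_n=0$ implies $\sigma(c)\in\cB_n+\fz$, for every $n\in\cV$. If $c_n=c_m=0$ with $n\ne m$, then
\[
\sigma(c)\in(\cB_n+\fz)\cap(\cB_m+\fz)=\fz.
\]
Such codewords generate $\cC$ because $M\ge3$. Hence $\sigma(\cC)\subseteq\fz$.

\emph{Step 4: the ideal.}
Use Step 2 with $E'=E$ and $\Phi=\{0,1,2,3,4\}$. In both cases of Step 3, $y_3y_4\sigma_{ij}=y_4y_3\sigma_{ij}$ for all $i,j$. By~\eqref{eq:inter}, the subgroup $\bigcap_{i,j}\ker\sigma_{ij}$ is invariant under $\lambda_3$ and $\lambda_4$, and they commute modulo it. So it defines an ideal $\fh'$ of the minor with RS quotient. The map $\sigma$ vanishes on the corresponding subcode. By~\eqref{eq:two} and (P1), so do the maps $\theta_n^{O\cup P}$ of the statement.
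\epf

\begin{theorem}\label{thm:RS}
Under the assumptions of Theorem~\ref{thm:main}(b), if $\CP(\cC)=R^*$ then $\cC$ is RS.
\end{theorem}
\pf Every set of $M+3$ coordinates lies in $\cI'$ for some choice of $\cT_0$ and $O$. By (R1) it is enough to show that the restriction $\cC'$ of $\cC$ to $\cI'$ is RS. Write $\theta^{ab}$ for $\theta^{O\cup\{a,b\}}$. All these maps vanish on the coordinates in $O$.

Choose three coordinates $1,2,3$ in $\cI'$, and put
\[
\phi=\theta^{12}-\theta^{13},\qquad\psi=\theta^{12}-\theta^{23},\qquad\fh_n=\ker\phi_n\cap\ker\psi_n.
\]
By (P1) and (P2), $\phi$ and $\psi$ map $\cC$ into $\cE$, and $\phi_1=0$, $\psi_2=0$, $\phi_3=\psi_3$. By (P3), if $\phi(c)$ vanishes at $M$ coordinates of $\cI'\setminus\{1\}$, then $\phi(c)=0$. The same holds for $\psi$ and $\cI'\setminus\{2\}$.

\emph{The family $\fh$ is an ideal of $\cC'$.} For $n\ne3$, consider the codewords that vanish on $M-1$ fixed coordinates of $\cI'\setminus\{1,2,3,n\}$. The bijection $c_3\mapsto c_n$ carries $\ker\phi_3$ onto $\ker\phi_n$ if $n\ne1$. It carries $\ker\psi_3$ onto $\ker\psi_n$ if $n\ne2$. Hence all $\fh_n$ have the same order, and $\fh_n=\ker\phi_n=\ker\psi_n$ for $n\ne1,2$. A codeword with $M$ coordinates outside $\{1,2\}$ in $\fh$ has $\phi(c)=\psi(c)=0$, so all its coordinates are in $\fh$.

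\emph{The quotient $\cC'/\fh$ is RS.} For $c,c'$ as in~\eqref{eq:cross}, the word $\phi(c)-\psi(c')\in\cE$ vanishes on $O\cup E\cup\{1,2,3\}$. These are $M+t-1$ coordinates, so the word is zero. Thus $\phi_n=\psi_nx_n^E$ for every $E$, and $x_n^E$ does not depend on $E$ modulo $\fh_n$. If $\{1,2,3\}\subset\Phi$, the ideal $\fh'$ of Lemma~\ref{lem:five} is contained in $\fh$. By (R2), the corresponding minor of $\cC'/\fh$ is RS. Lemma~\ref{lem:steiner} now applies.

Finally, let $\fh^*$ be the intersection of the ideals $\fh$ over all choices of the three coordinates. By (R2), $\cC'/\fh^*$ is RS. Let $c$ be a codeword with coordinates in $\fh^*$. Then $\theta^{ab}(c)$ is the same for any two pairs that share a coordinate, and hence for all pairs. Its $n$th coordinate vanishes when $n\in\{a,b\}$, so $\theta^{ab}(c)=0$. By (P4), $c=0$. Therefore $\fh^*=0$ and $\cC'$ is RS.
\epf

Lemmas~\ref{lem:tight} and~\ref{lem:add} and Theorem~\ref{thm:RS} prove the upper bound and all necessity statements of Theorem~\ref{thm:main}.

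\section{Achievability}\label{sec:ach}
The scheme is that of~\cite{fghk,ws}, written for modules. Put $r=N-M-T+1$.

\noindent{\bf Storage:}
Let $\cC\le G^N$ be additive. We need a subgroup $\mathcal G\le\mathrm{End}(G)^N$ and an additive $(N,M+T-1)$-MDS code $\mathcal S\le G^N$ with two properties.
\begin{enumerate}
\item[(A1)] $(u_nc_n)_{n\in[N]}\in\mathcal S$ for all $u\in\mathcal G$ and $c\in\cC$.
\item[(A2)] For every set $\cT$ of $T$ nodes and every $n\in\cT$, some $u\in\mathcal G$ is the identity at $n$ and zero on $\cT\setminus\{n\}$.
\end{enumerate}
They exist in each of the required cases.
\begin{itemize}
\item {\bf Case 1 ($T=1$).} Let $\mathcal G$ consist of the integer multiples of $(1,\dots,1)$, and let $\mathcal S=\cC$.
\item {\bf Case 2 ($N=M+T$).} Let $\mathcal S$ be the code of all words with zero sum, and let $\mathcal G$ consist of all $u$ that satisfy (A1). Any $T$ entries of $u$ can be prescribed, since the other $M$ coordinates determine $c$ additively.
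\item {\bf Case 3 ($\cC$ is an RS code over $\cR$).} Let $\mathcal G$ consist of the evaluations, at the points of $\cC$, of all binary forms of degree $T-1$ over $\cR$. Let $\mathcal S$ be the RS code of dimension $M+T-1$ with the same points. Multiplication of forms gives (A1), and interpolation gives (A2).
\end{itemize}

\noindent{\bf Database:}
Each file consists of $\ell=r$ codewords.

\noindent{\bf Queries:}
There are $M$ rounds. In round $j$, the user draws an independent uniform element $u\in\mathcal G$ for each of the $Kr$ stored codewords. For the $i$th codeword of the desired file, the user adds the identity to entry $i+j\pmod N$ of $u$. Node $n$ receives the $n$th entries.

\noindent{\bf Answers:}
In each round the nodes share a fresh uniform word of $\mathcal S$. Each node applies the received endomorphisms to its stored symbols, sums the results, and adds its coordinate of the shared word.

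By (A2), the entries seen by any $T$ nodes are uniform on the same subgroup whichever file is desired. This gives user-privacy. By (A1), the answer vector of a round is a word of $\mathcal S$ plus $r$ desired symbols in $r$ known positions. That word is uniform and independent of the files and the queries, which gives database-privacy. The user recovers it from the other $M+T-1$ positions and subtracts it. After $M$ rounds the user has $M$ different coordinates of every desired codeword, and hence the file. The rate is $r/N=R^*$ and the secrecy rate is $(M+T-1)/r$. This completes the proof of Theorem~\ref{thm:main}.

\noindent{\it Remark:}
The factor $2$ in Step 3 of Lemma~\ref{lem:five} reflects a real exception. Let $M=2$ and $N=T+3$, and let $\cC$ be \emph{any} additive MDS code over a group of exponent two. Put $\cC_n=\{c\in\cC:c_n=0\}$. Any three coordinates can be normalized to $(g,h,g+h)$, and
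\[
(g,h,g+h)=(0,g,g)+(h,0,h)+(g+h,g+h,0).
\]
So the equation $\sum_n\chi_n(c_n)=c$ for all $c\in\cC$, with homomorphisms $\chi_n:G\to\cC_n$, has a solution supported outside any given set of $T$ nodes.

Take $\ell=1$. For the desired file the user draws a uniform solution of this equation, and for each other file a uniform solution of $\sum_n\chi_n(c_n)=0$. Any $T$ nodes see the same law in both cases. Node $n$ applies its maps, sums over the files, and adds $S_n\in\cC_n$, where $(S_n)_n$ is uniform subject to having zero sum. The answers are uniform subject to summing to the desired file. This is an SPIR scheme of rate $2/N=R^*$ for every $K$. By Lemma~\ref{lem:cauchy}, the code is not RS when its normalized entries fail to commute, as happens for generic $2\times2$ matrices over a large field of characteristic two.

\end{document}
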